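# The Minimax Complexity of Zeroth-Order Convex Optimization with Ellipsoidal Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method POEM-ES of Sholokhov and Rogozin draws its search directions from an ellipsoid of rank $r$ and condition number $\kappa$. Its known complexity bound carries the factor $r^2\kappa$. We determine how far this factor can be reduced by any method that keeps the sampling rule. We consider convex Lipschitz sample functions, with no bound on their values, on a bounded domain, and we measure the worst-case expected error.

For every prescribed law of the directions and every budget, we find the minimax error up to universal constants. For ellipsoidal sampling we evaluate it in closed form, for every spectrum and every number of directions per sample. With one direction per sample, $r\ge3$, and a sampling matrix $\Sigma$ with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_r>0$, the optimal factor is

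$$
\frac{\sqrt{\lambda_1\lambda_2}\,\operatorname{tr}\Sigma^{-1}}{\log(e\lambda_2/\lambda_3)}.
$$

For $r\ge4$, the factor $r^2\kappa$ can therefore be lowered to $r\kappa$ and, in terms of $r$ and $\kappa$, no further. POEM-ES itself attains the factor $\operatorname{tr}\Sigma^{-1}$ up to logarithms, and this is tight when its initial movement equals the diameter of the domain.

## 1 Introduction

We consider the problem

$$
\min_{x\in X} f(x)\triangleq\mathbb E_\xi[F(x;\xi)],\tag{1}
$$

where $X$ is a compact convex set of diameter at most $D$, and almost every $F(\cdot;\xi)$ is convex and $L$-Lipschitz. A zeroth-order method sees only values of the sample functions.

Finite differences along random directions are the usual tool for this problem (Nesterov and Spokoiny [2]). Duchi et al. [3] and Shamir [4] showed that the optimal two-point complexity in dimension $r$ is of order $rL^2D^2/\varepsilon^2$, and that isotropic directions attain it. Ren and Luo [5] obtained a parameter-free version using the step sizes of Ivgi et al. [6].

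Sholokhov and Rogozin [1] proposed POEM-ES, which perturbs along $\Sigma^{1/2}v$, with $v$ uniform on the unit sphere of a known $r$-dimensional subspace. Their complexity bound is $\tilde{\mathcal O}((r^2\kappa+d^*)L^2D^2/\varepsilon^2)$, where $d^*=\operatorname{tr}\Sigma$. The lower bound of [3] does not involve $\Sigma$. It leaves open whether the gap between $r$ and $r^2\kappa$ comes from the analysis, from the gradient estimator, or from the samples. Limits of ellipsoidal sampling are also studied in [7], in a different setting with noisy values and Hessian-dependent rates.

In this paper, we separate the three causes. We prescribe the law of the directions and leave the rest of the method free, provided that the centres of its queries stay near $X$.

- Theorem 1 shows that, for any such law $\nu$, the minimax error after $T$ samples is of order $LD\min\{1,\sqrt{V(\nu)/T}\}$. Here $V(\nu)$ is the value of a concave program, whose solution also gives an optimal estimator.
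- Theorem 2 computes $V$, up to universal constants, for $k$ independent ellipsoidal directions per sample. It needs no condition on the spectrum.
- Theorem 3 replaces $r^2\kappa+d^*$ by $\operatorname{tr}\Sigma^{-1}$ in the expected error of the unmodified POEM-ES. It gives a matching example when the initial movement is $r_\epsilon=D$.

**Table 1.** Number of samples for error $\varepsilon$, in units of $L^2D^2/\varepsilon^2$, with one direction per sample, $r\ge3$, $\lambda_1=1$, and $\varepsilon/(LD)$ below a universal constant. The bound of [1] is stated with high probability, and the others in expectation.

| Method | Complexity factor |
|---|---|
| Best method, free directions [3, 4] | $\Theta(r)$ |
| POEM-ES [1] | $\tilde{\mathcal O}(r^2\kappa+d^*)$ |
| POEM-ES, Theorem 3 | $\tilde{\mathcal O}(\operatorname{tr}\Sigma^{-1})$; $\Theta(\operatorname{tr}\Sigma^{-1})$ if $r_\epsilon=D$ |
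| Best method, ellipsoidal directions, Theorems 1 and 2 | $\Theta\big(\sqrt{\lambda_2}\operatorname{tr}\Sigma^{-1}/\log(e\lambda_2/\lambda_3)\big)$ |

Several ingredients are classical. Our estimator is generalized least squares for random-coefficient regression [10], tuned by an equivalence argument from optimal design [11]. The two smoothing scales and the reduction to binary tests follow [3]. The second-moment bound for POEM-ES uses the concentration argument of [4].

Theorem 2 rests on a formula for the expected projection of a Gaussian sketch. Dereziński et al. [8] and Dereziński and Rebrova [9] approximate this expectation by a ridge-type expression, with accuracy depending on the spectrum. We need a version that survives arbitrary spectral gaps, and prove one in Lemma 3.

Section 2 defines the model, and Section 3 gives the optimal method. Section 4 states the lemmas and theorems, Section 5 draws consequences, and Section 6 concludes. Proofs are in the appendices.

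## 2 Preliminaries

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

Under the subspace assumption of [1], the iterates of POEM-ES and a minimizer lie in a known affine subspace of dimension $r$. Conversely, every $r$-dimensional instance extends to one satisfying that assumption by adding unused coordinates. We therefore work in $\mathbb R^r$, with $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ and $1=\lambda_1\ge\dots\ge\lambda_r=1/\kappa$. Put

$$
a_i\triangleq\lambda_i^{-1/2},\qquad S_m\triangleq\sum_{i\le m}a_i,\qquad S_{r+1}\triangleq S_r,\qquad \tau\triangleq\operatorname{tr}\Sigma^{-1}=\sum_i a_i^2 .
$$

### 2.2 Problem Setting and Assumptions

**Assumption 1 (Domain).** The set $X\subset\mathbb R^r$ is compact and convex, with diameter at most $D$.

**Assumption 2 (Sample Functions).** Almost surely, $F(\cdot;\xi)$ is convex and $L$-Lipschitz on $\mathbb R^r$. Each $F(x;\xi)$ is integrable.

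**Definition 1 (Sampler).** A *sampler* is the law $\nu$ of a random matrix $U\in\mathbb R^{r\times k}$ of rank $k$, such that no nonzero vector is almost surely orthogonal to $\operatorname{range}(U)$. The *ellipsoidal sampler* $\nu_{\Sigma,k}$ has $k$ independent columns $\Sigma^{1/2}v$, with $v$ uniform on the unit sphere.

**Definition 2 ($\nu$-Method).** A $\nu$-method receives independent $U_0,\dots,U_{T-1}\sim\nu$ and may see all of them in advance. In round $t$, it chooses a centre $y_t$ within distance $D$ of $X$. It may then evaluate a fresh sample function $F(\cdot;\xi_t)$ anywhere on $y_t+\operatorname{range}(U_t)$. After $T$ rounds it returns $\hat x\in X$. Its choices may be adaptive and randomized.

POEM-ES is a $\nu_{\Sigma,1}$-method. The minimax error is

$$
\mathcal E_T(\nu)\triangleq\sup_X\ \inf_{\nu\text{-methods}}\ \sup_F\ \mathbb E\Big[f(\hat x)-\min_Xf\Big].
$$

*Remark 1.* As in [1], the values of $F$ need not be bounded. Our lower bound uses this freedom through a large random additive constant. That constant can be dropped for methods that, like POEM-ES, use only differences of values of the same sample.

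### 2.3 Randomized Smoothing

For a convex $L$-Lipschitz function $\phi$, let $\phi_\mu(x)=\mathbb E\,\phi(x+\mu z)$, with $z$ uniform in the unit ball. Then $\phi_\mu$ is convex, $\phi\le\phi_\mu\le\phi+L\mu$, and

$$
\nabla\phi_\mu(x)=\mathbb E\,\nabla\phi(x+\mu z)=\frac r\mu\,\mathbb E[\phi(x+\mu v)v],
$$

with $v$ uniform on the sphere [13]. In particular, $\nabla\phi_\mu$ is $(rL/\mu)$-Lipschitz.

## 3 Reweighted Descent with Prescribed Directions

For $C\succ0$, define

$$
K_C(U)\triangleq U(U^\top CU)^{-1}U^\top,\qquad J(C)\triangleq\mathbb E\,K_C(U),\qquad R_C(U)\triangleq J(C)^{-1}K_C(U).
$$

The matrix $K_C(U)$ depends on $U$ only through its range, and $0\preceq K_C\preceq C^{-1}$. By Definition 1, $J(C)\succ0$. The *cost of the sampler* is

$$
V(\nu)\triangleq\sup\{\Phi(C):C\succ0,\ \operatorname{tr}C=1\},\qquad\Phi(C)\triangleq\operatorname{tr}J(C)^{-1}.\tag{2}
$$

Since $J(I)\preceq J(C)\preceq C^{-1}$ for these $C$, we have $1\le V(\nu)<\infty$.

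The vector $R_C(U)g$ is an unbiased estimate of $g$ that can be computed from $U^\top g$. For a single direction $u$, it equals

$$
\frac{\langle g,u\rangle}{u^\top Cu}\,J(C)^{-1}u .
$$

The random denominator is the main difference from POEM-ES. It gives extra weight to the rare directions that nearly miss the long axes of the ellipsoid.

**Algorithm 1 (Reweighted Descent).** Input: $x_0\in X$, $L$, $D$, $T$ and $\nu$. Write $V=V(\nu)$.

1. Let $C_*$ maximize $\Phi$ over $\{C\succeq I/(2r),\ \operatorname{tr}C=1\}$.
2. Set $\mu=D/\sqrt T$, $h=\mu/(4r^4V^2T)$ and $\eta=D/(L\sqrt{6VT})$.
3. For $t=0,\dots,T-1$:
   - Take an orthonormal basis $o_1,\dots,o_k$ of $\operatorname{range}(U_t)$.
   - Draw $y_t$ uniformly from the ball of radius $\mu$ around $x_t$.
   - Set $\hat g_t=R_{C_*}(U_t)\sum_{j}h^{-1}\big(F(y_t+ho_j;\xi_t)-F(y_t;\xi_t)\big)o_j$.
   - Set $x_{t+1}=\Pi_X(x_t-\eta\hat g_t)$, where $\Pi_X$ is the Euclidean projection.
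4. Return $T^{-1}\sum_{t<T}x_t$.

The algorithm uses $k+1$ exact values per sample, so it is a two-point method when $k=1$. It is not parameter-free.

For comparison, POEM-ES takes $r_\epsilon\in(0,D]$ and sets

$$
\bar r_t=r_\epsilon\vee\max_{j\le t}\|x_j-x_0\|,\qquad\mu_t=\bar r_t\sqrt{d^*/(t+1)},
$$

$$
\tilde g_t=\frac r{2\mu_t}\Big(F(x_t+\mu_t\Sigma^{1/2}v_t;\xi_t)-F(x_t-\mu_t\Sigma^{1/2}v_t;\xi_t)\Big)\Sigma^{-1/2}v_t .
$$

It moves to $x_{t+1}=\Pi_X(x_t-\bar r_t\tilde g_t/\sqrt{G_t})$, where $G_t=\sum_{j\le t}\|\tilde g_j\|^2$ and $0/0=0$. Its output is the $\bar r_j$-weighted average of $x_0,\dots,x_{t_*-1}$, where $t_*\le T$ maximizes $\sum_{j<t}\bar r_j/\bar r_t$.

## 4 Theoretical Analysis

### 4.1 Variance and Information

The matrix $C$ has two roles. In the upper bound it defines the weights of the estimator.

**Lemma 1 (Optimal Reweighting).** The function $\Phi$ is concave. For all $g\in\mathbb R^r$,

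$$
\mathbb E\,R_{C_*}(U)g=g,\qquad\mathbb E\|R_{C_*}(U)g\|^2\le2V(\nu)\|g\|^2 .
$$

*Proof.* See Appendix A.1.

In the lower bound, $C$ describes the gradient noise. Assumption 2 rules out Gaussian noise, but a bounded substitute loses only a constant. Write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Lemma 2 (Bounded Noise).** Let $C\succ0$ and $\operatorname{tr}C=1$. There is a centred random vector $w$, independent of $U$ and with $\|w\|\le3$, such that the laws $P_\theta$ of $(U,U^\top(\theta+w))$ satisfy

$$
\mathsf H^2(P_\theta,P_{\theta'})\le4(\theta-\theta')^\top J(C)(\theta-\theta').
$$

*Proof.* See Appendix A.2.

### 4.2 Key Lemmas

To evaluate (2) for ellipsoids, we study weighted Wishart matrices. Let $z_1,\dots,z_n$ be independent standard Gaussian vectors in $\mathbb R^k$, and let $b_1,\dots,b_n>0$. Put

$$
A\triangleq\sum_{j\le n}b_jz_jz_j^\top,\qquad q_i\triangleq\mathbb E\,z_i^\top A^{-1}z_i .
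$$

The numbers $b_iq_i$ are the expected leverages, and they sum to $k$. The next lemma shows that they follow a ridge formula whose relative errors sum to exactly one.

**Lemma 3 (Leverage Formula).**

(a) Let $n\ge k+2$ and $\Gamma=1/\mathbb E\operatorname{tr}A^{-1}$. There are $\delta_i\ge0$ with $\sum_i\delta_i=1$ such that

$$
q_i=\frac{1-\delta_i}{b_i+\Gamma}.
$$

Moreover, $k\le\sum_ib_i/(b_i+\Gamma)\le k+1$.

(b) Let $n\ge k+1$, and let $\gamma>0$ satisfy $\sum_jb_j/(b_j+\gamma)\le k$. Then $1/q_i\le4(b_i+\gamma)$ for every $i$.

*Proof.* See Appendix A.3.

The logarithm in our formula comes from nearly singular draws of $A$. The following identity reduces their study to matrices of size at most three.

**Lemma 4 (Kernel Duality).** Let $n\ge k$ and $Q=z^\top A^{-1}z$, where $z$ is an independent standard Gaussian vector. Let $y,y_1,\dots,y_n$ be independent standard Gaussian vectors in $\mathbb R^p$, where $p=n-k+1$, and let $H=\sum_jy_jy_j^\top/b_j$. Then

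$$
1/Q\overset{d}{=}y^\top H^{-1}y,\qquad\mathbb E\det H=p!\sum_{|I|=p}\ \prod_{j\in I}b_j^{-1}.
$$

*Proof.* See Appendix A.4.

The last lemma replaces the bound $L^2r^2\kappa$ of [1, Lemma 7].

**Lemma 5 (Second Moment of POEM-ES).** Under Assumption 2, $\mathbb E\|\tilde g_t\|^2\lesssim L^2\tau$, also conditionally on the past.

*Proof.* See Appendix A.5.

### 4.3 Main Theorems

**Theorem 1 (Minimax Error of a Sampler).** Under Assumptions 1 and 2, for every sampler $\nu$ and every $T\ge1$,

$$
\frac{LD}{512}\min\Big\{1,\sqrt{V(\nu)/T}\Big\}\le\mathcal E_T(\nu)\le5LD\min\Big\{1,\sqrt{V(\nu)/T}\Big\}.
$$

Algorithm 1 attains the upper bound. The lower bound holds for affine sample functions on a ball.

*Proof.* See Appendix B.1.

**Theorem 2 (Cost of Ellipsoidal Sampling).** For every spectrum and every $1\le k<r$, the cost $V_k\triangleq V(\nu_{\Sigma,k})$ satisfies

$$
\boxed{\;V_k\asymp1+\frac{\operatorname{tr}\Sigma^{-1}}{S_k\,\log(eS_{k+2}/S_{k+1})}\ \max_{k<m\le r}\frac{m-k}{S_m}\;}
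$$

Also $V_r=1$. In particular, for $r\ge3$,

$$
V_1\asymp\frac{\sqrt{\lambda_1\lambda_2}\,\operatorname{tr}\Sigma^{-1}}{\log(e\lambda_2/\lambda_3)}.
$$

*Proof.* See Appendix B.2.

**Theorem 3 (Rate of POEM-ES).** Under Assumptions 1 and 2, the output of POEM-ES satisfies

$$
\mathbb E\Big[f(\hat x)-\min_Xf\Big]\lesssim LD\log(eD/r_\epsilon)\sqrt{\tau/T}.
$$

If $r_\epsilon=D$, then for every spectrum and every $T$, some instance has expected error $\gtrsim LD\min\{1,\sqrt{\tau/T}\}$.

*Proof.* See Appendix B.3.

## 5 Structural Consequences for the Sampling Geometry

### 5.1 One Direction per Sample

Table 2 evaluates the theorems on three spectra. For each of them, the factor in [1] is of order $r^2\kappa$.

**Table 2.** Complexity factors for $r\ge4$, up to universal constants.

| Spectrum | POEM-ES, $r_\epsilon=D$ | Optimal, $k=1$ | Optimal, $k=2$ |
|---|---|---|---|
| $(1,\kappa^{-1},\dots,\kappa^{-1})$ | $r\kappa$ | $r\sqrt\kappa$ | $r$ |
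| $(1,1,\kappa^{-1},\dots,\kappa^{-1})$ | $r\kappa$ | $r\kappa/\log(e\kappa)$ | $r\sqrt\kappa$ |
| $(1,1,1,\kappa^{-1},\dots,\kappa^{-1})$ | $r\kappa$ | $r\kappa$ | $r\kappa/\log(e\kappa)$ |

Since $\tau\le r\kappa$, one factor $r$ in [1] is due to the analysis. The last row shows that no $\nu_{\Sigma,1}$-method can improve on $r\kappa$ for all spectra.

For $r\ge3$ and $r_\epsilon=D$, POEM-ES loses the factor $\sqrt{\lambda_1/\lambda_2}\,\log(e\lambda_2/\lambda_3)$ against the best method. It therefore uses its samples optimally exactly when the three largest eigenvalues are comparable.

At fixed rank, a small effective dimension does not help in the worst case. Indeed, $\tau\ge r^2/d^*$ by the Cauchy–Schwarz inequality. Also, $C=I/r$ gives $\operatorname{tr}J(C)=rk$, so $V(\nu)\ge r/k$ for every sampler. These facts do not exclude gains on particular data sets, such as those reported in [1].

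### 5.2 Several Directions per Sample

For isotropic sampling, Theorem 2 gives $V_k\asymp r/k$, the linear speedup found in [3]. For anisotropic sampling the speedup can be superlinear. If $\lambda_i=i^{-\alpha}$ with $\alpha\ge0$, and $k\le r/2$, then $V_k$ is of order $(r/k)^{1+\alpha}$, with constants depending on $\alpha$. The gain arises because several directions on the same sample can be combined to cancel the long axes.

## 6 Conclusion

We determined the minimax expected error of convex Lipschitz zeroth-order optimization with prescribed directions, and evaluated it for every ellipsoid. The results separate what POEM-ES loses in its analysis, in its estimator and in its sampling rule. We leave open the sharp dependence on the confidence level, and whether a parameter-free method with the large smoothing radii of POEM-ES can attain $V_1$.

## A Proofs of the Lemmas of Section 4

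### A.1 Proof of Lemma 1

Unbiasedness is immediate. Let $M(C)=\mathbb E[R_C^\top R_C]$. For $C,C'\succ0$ we have $K_{C'}CK_C=K_{C'}$, so $\mathbb E[R_{C'}CR_C^\top]=J(C)^{-1}$. Hence $\operatorname{tr}(M(C)C)=\Phi(C)$, and

$$
0\le\mathbb E\operatorname{tr}\big[(R_{C'}-R_C)C(R_{C'}-R_C)^\top\big]=\operatorname{tr}(M(C')C)-\Phi(C).
$$

Thus $\Phi(C)=\min_{C'}\operatorname{tr}(M(C')C)$, which is concave.

The differential of $K_C$ is $-K_C(dC)K_C$. It is locally bounded uniformly in $U$, so we may differentiate under the expectation, and $\nabla\Phi=M$. For a unit vector $g$, the matrix $C'=I/(2r)+gg^\top/2$ is feasible in step 1 of Algorithm 1. First-order optimality gives

$$
\tfrac12g^\top M(C_*)g\le\operatorname{tr}(M(C_*)C')\le\operatorname{tr}(M(C_*)C_*)=\Phi(C_*)\le V(\nu).\qquad\square
$$

### A.2 Proof of Lemma 2

Let $\phi$ be the density of $\mathcal N(0,C)$, and let $\chi(w)=\min\{1,(3-\|w\|)_+\}$. Give $w$ the symmetric density $p=\chi^2\phi/c_0$. By Markov's inequality, the normalizing constant satisfies $c_0\ge\int_{\|w\|\le2}\phi\ge3/4$.

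The function $\sqrt p$ is Lipschitz and compactly supported. Since $C^{-1}\succeq I$, every shift $u$ satisfies

$$
\int\big(\sqrt{p(w+u)}-\sqrt{p(w)}\big)^2dw\le\int(\partial_u\sqrt p)^2\le\frac2{c_0}\Big(\|u\|^2+\tfrac14u^\top C^{-1}u\Big)\le4u^\top C^{-1}u .
$$

Fix $U$ and take $u=CK_C(U)(\theta-\theta')$. Then

$$
U^\top u=U^\top(\theta-\theta'),\qquad u^\top C^{-1}u=(\theta-\theta')^\top K_C(U)(\theta-\theta').
$$

Applying the map $U^\top$ cannot increase the Hellinger distance. Averaging the squared distance over $U$ proves the claim. $\square$

### A.3 Proof of Lemma 3

Let $\varphi(x)=x/(1+x)$, which is concave and increasing on $[0,\infty)$.

*A scalar inequality.* For $\zeta\sim\mathcal N(0,1)$ and $c,\mu>0$, we claim that

$$
\mathbb E\frac{\mu\zeta^2}{c+\mu\zeta^2}\le\varphi\Big(\mathbb E\frac{\mu}{c+\mu\zeta^2}\Big).\tag{3}
$$

Put $\beta=\mu/c$ and $m_0=\mathbb E(1+\beta\zeta^2)^{-1}$. Then (3) says that $m_0+\beta m_0^2\ge1$. This is Birnbaum's bound on the Mills ratio [12], and we include a proof. The substitution $t=x+\beta x^2/2$ gives

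$$
m_0=\int_0^\infty e^{-t}(1+2\beta t)^{-1/2}dt=\int_0^\infty\psi(x)\,dx,\qquad\psi(x)=e^{-x-\beta x^2/2}.
$$

Since $\psi(x)\psi(x')\ge\psi(x+x')$ for $x,x'\ge0$, we have $m_0^2\ge\int_0^\infty x\psi(x)\,dx$. Therefore $m_0+\beta m_0^2\ge\int_0^\infty(1+\beta x)\psi(x)\,dx=1$.

*Part (a).* Define $\delta_i=1-q_i(b_i+\Gamma)$. We first compute the sum of these numbers.

Let $Z$ have rows $z_j^\top$, and let $B=\operatorname{diag}(b)$. Write $Z=OW^{1/2}$ with $W=Z^\top Z$. The Wishart matrix $W$ is independent of $O$, and $\mathbb EW^{-1}=I/(n-k-1)$. Hence

$$
\sum_iq_i=\mathbb E\operatorname{tr}(O^\top BO)^{-1},\qquad\frac1\Gamma=\mathbb E\operatorname{tr}\big[W^{-1}(O^\top BO)^{-1}\big]=\frac{\sum_iq_i}{n-k-1}<\infty .
$$

Since $\sum_ib_iq_i=k$, we obtain $\sum_i\delta_i=n-k-(n-k-1)=1$.

To prove $\delta_i\ge0$, condition on $A_{-i}=A-b_iz_iz_i^\top$. Let $\mu_1,\dots,\mu_k$ be the eigenvalues of $b_iA_{-i}^{-1}$, and let $\zeta_j$ be the coordinates of $z_i$ in an eigenbasis. Put $N=1+\sum_j\mu_j\zeta_j^2$. The Sherman–Morrison formula gives

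$$
b_iz_i^\top A^{-1}z_i=\sum_j\frac{\mu_j\zeta_j^2}N,\qquad b_i\operatorname{tr}A^{-1}=\sum_j\mu_j\Big(1-\frac{\mu_j\zeta_j^2}N\Big).
$$

Let $\pi_j$ and $\pi_0$ be the conditional expectations of $\mu_j\zeta_j^2/N$ and $1/N$, so that $\sum_{j\ge1}\pi_j=1-\pi_0$. Apply (3) to $\zeta_j$ with the other coordinates fixed, and then apply Jensen's inequality. This gives $\pi_j\le\varphi(\mu_j\pi_0)$, that is,

$$
\pi_j\le\pi_0\,\mu_j(1-\pi_j).
$$

Summing over $j$ yields $1-\pi_0\le\pi_0t$, where $t=\mathbb E[b_i\operatorname{tr}A^{-1}\mid A_{-i}]$. Equivalently, $1-\pi_0\le\varphi(t)$. A second use of Jensen's inequality gives $b_iq_i\le\varphi(b_i/\Gamma)$, which is $\delta_i\ge0$.

Finally,

$$
\sum_i\frac{b_i}{b_i+\Gamma}=k+\sum_i\delta_i\frac{b_i}{b_i+\Gamma}\in[k,k+1].
$$

*Part (b).* Append one more independent Gaussian vector with weight $b_i$, and mark the quantities of the enlarged system with primes. Then $q_i\ge q_i'$. By symmetry, the new vector has the same $\delta'$ as vector $i$, so $\delta_i'\le1/2$. Part (a) gives $1/q_i\le2(b_i+\Gamma')$.

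For $\gamma'=2\gamma+b_i$,

$$
\sum_{j\le n,\ j\ne i}\frac{b_j}{b_j+\gamma'}+\frac{2b_i}{b_i+\gamma'}\le\sum_{j\le n}\frac{b_j}{b_j+\gamma}\le k .
$$

The left side is strictly decreasing in $\gamma'$, and by part (a) it is at least $k$ at $\Gamma'$. Hence $\Gamma'\le2\gamma+b_i$. $\square$

### A.4 Proof of Lemma 4

We have $Q=\min\{\sum_jx_j^2/b_j:\sum_jx_jz_j=z\}$. Equivalently, the minimum runs over the vectors $(x_0,\dots,x_n)$ with $x_0=1$ in the kernel of the Gaussian matrix $[-z,z_1,\dots,z_n]$.

This kernel is a uniformly distributed $p$-dimensional subspace of $\mathbb R^{n+1}$. So is the range of the matrix with rows $y^\top,y_1^\top,\dots,y_n^\top$. Therefore

$$
Q\overset d=\min\{u^\top Hu:y^\top u=1\}=1/(y^\top H^{-1}y).
$$

The formula for $\mathbb E\det H$ follows from the Cauchy–Binet formula, since a standard Gaussian $p\times p$ determinant has second moment $p!$. $\square$

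### A.5 Proof of Lemma 5

Condition on the past and on $\xi_t$. Then $\tilde g_t=r\,\psi(v_t)\Sigma^{-1/2}v_t$, where $\psi$ is odd and $L$-Lipschitz. A centred $L$-Lipschitz function on the unit sphere satisfies $(\mathbb E\psi^4)^{1/2}\lesssim L^2/r$ [4, Lemma 9]. Also,

$$
\mathbb E(v^\top\Sigma^{-1}v)^2\le\tau^2\,\mathbb Ev_1^4\le3\tau^2/r^2 .
$$

The Cauchy–Schwarz inequality gives $\mathbb E\|\tilde g_t\|^2\lesssim r^2(L^2/r)(\tau/r)$. $\square$

## B Proofs of the Main Theorems

### B.1 Proof of Theorem 1

*Upper bound.* Condition on $x_t$, $U_t$ and $\xi_t$, and write $\phi=F(\cdot;\xi_t)$. Almost surely $\phi$ is differentiable at $y_t$. Let

$$
\Delta_j=h^{-1}\big(\phi(y_t+ho_j)-\phi(y_t)\big)-\langle\nabla\phi(y_t),o_j\rangle .
$$

Convexity and the Lipschitz property give $0\le\Delta_j\le2L$. The smoothness of $\phi_\mu$ gives $\mathbb E\Delta_j\le rLh/(2\mu)$. Hence $\mathbb E\sum_j\Delta_j^2\le r^2L^2h/\mu$.

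The matrix $R_{C_*}(U_t)$ vanishes on $\operatorname{range}(U_t)^\perp$, and its norm is at most $\Phi(C_*)\|C_*^{-1}\|\le2rV$. By the choice of $h$,

$$
\mathbb E\|\hat g_t-R_{C_*}(U_t)\nabla\phi(y_t)\|^2\le L^2/T .
$$

Now condition only on the earlier rounds. Since $U_t$ is independent of $(y_t,\xi_t)$, Lemma 1 gives

$$
\|\mathbb E\hat g_t-\nabla f_\mu(x_t)\|\le L/\sqrt T,\qquad\mathbb E\|\hat g_t\|^2\le6VL^2 .
$$

Let $x_*$ minimize $f$ on $X$. Sum the inequalities

$$
2\eta\langle\hat g_t,x_t-x_*\rangle\le\|x_t-x_*\|^2-\|x_{t+1}-x_*\|^2+\eta^2\|\hat g_t\|^2
$$

and use the convexity of $f_\mu$. This yields

$$
\mathbb Ef(\hat x)-f(x_*)\le\frac{D^2}{2\eta T}+3\eta VL^2+\frac{LD}{\sqrt T}+L\mu\le5LD\sqrt{V/T}.
$$

The error is also always at most $LD$.

*Lower bound.* Fix $C\succ0$ with trace one. Use coordinates in which $J(C)=\operatorname{diag}(J_1,\dots,J_r)$. For $s\in\{-1,1\}^r$, let

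$$
\theta_i=s_i\beta_i,\qquad\beta_i=\big(64J_i\max\{T,\Phi(C)\}\big)^{-1/2}.
$$

Then $\rho\triangleq\|\theta\|=\frac18\min\{1,\sqrt{\Phi(C)/T}\}$. Let $X$ be the ball of radius $D/2$ around the origin, and let

$$
F(x;\xi)=\tfrac L4\langle\theta+w,x\rangle+\zeta,
$$

with $w$ from Lemma 2 and an independent $\zeta\sim\mathcal N(0,\sigma^2)$. Assumption 2 holds because $\|\theta+w\|\le4$.

Everything visible in round $t$ is determined by $U_t^\top(\theta+w_t)$ and $F(y_t;\xi_t)$. Since $\|y_t\|\le3D/2$, replacing $F(y_t;\xi_t)$ by $\zeta_t$ in every round changes the law of the output by at most $TLD/\sigma$ in total variation. The error is bounded and $\sigma$ is arbitrary. It therefore suffices to treat outputs that are randomized functions of $T$ independent draws from $P_\theta$.

If $s$ and $s'$ differ only in coordinate $i$, then Lemma 2 gives

$$
\mathrm{TV}(P_\theta^{\otimes T},P_{\theta'}^{\otimes T})^2\le T\,\mathsf H^2(P_\theta,P_{\theta'})\le16T\beta_i^2J_i\le\tfrac14 .
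$$

For uniformly random $s$, it follows that $\Pr(s_i\hat x_i\ge0)\ge1/4$ for every $i$.

Put $u=2\hat x/D$, so that $\|u\|\le1$. Then

$$
f(\hat x)-\min_Xf=\frac{LD}8\big(\rho+\langle\theta,u\rangle\big)\ge\frac{LD}{16\rho}\|\theta+\rho u\|^2\ge\frac{LD}{16\rho}\sum_i\beta_i^2\,\mathbf 1\{s_iu_i\ge0\}.
$$

The expectation of the right side is at least $LD\rho/64$. Taking the supremum over $C$ completes the proof. $\square$

### B.2 Proof of Theorem 2

For $k=r$ we have $K_C=C^{-1}$, so $V_r=1$. Let $k<r$, and write

$$
\omega=\max_{k<m\le r}\frac{m-k}{S_m},\qquad\ell=\log(eS_{k+2}/S_{k+1}).
$$

We must show that $V_k\asymp1+\tau\omega/(S_k\ell)$. Since the $a_i$ are nondecreasing, $\omega\le1/a_{k+1}$.

**Step 1: Reduction to leverages.** We may take $U=\Sigma^{1/2}Z$ with $Z$ standard Gaussian. Its law is invariant under sign changes of the coordinates, and so is $\Phi$. By concavity, it suffices to consider diagonal matrices $C=\operatorname{diag}(a_i^2b_i)$ in (2). For these, $U^\top CU=A$ with $n=r$, and $J(C)=\operatorname{diag}(\lambda_iq_i)$. By homogeneity,

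$$
V_k=\sup_{b>0}\frac{\sum_ia_i^2/q_i}{\sum_ia_i^2b_i}.\tag{4}
$$

**Step 2: Upper bound without the logarithm.** Let $\sum_ia_i^2b_i=1$ and $\gamma=4\omega/S_k$. For $x\ge0$ and $s>0$, maximizing over $x$ shows that

$$
\frac x{1+x}-s^2x\le(1-s)_+^2\le(1-s)_+ .
$$

Apply this with $x=b_i/\gamma$ and $s=2\omega a_i$, and sum over $i$:

$$
\sum_i\frac{b_i}{b_i+\gamma}\le\omega S_k+\max_{0\le m\le r}(m-2\omega S_m).
$$

Each term in the maximum is at most $k-\omega S_k$. For $m>k$, this follows from $m-k\le\omega S_m$. For $m\le k$, it follows from $\omega(S_k-S_m)\le k-m$. So Lemma 3(b) applies, and

$$
1/q_i\le4b_i+16\omega/S_k.\tag{5}
$$

This proves the upper bound when $S_{k+2}\le2S_{k+1}$, which includes the case $r=k+1$.

**Step 3: The logarithmic gain.** Suppose that $S_{k+2}>2S_{k+1}$. Then $a_{k+2}>S_{k+2}/2>S_{k+1}$, so $\omega=1/S_{k+1}$. Moreover,

$$
\sum_{i\le k+1}a_i^2\le S_{k+1}^2\le S_{k+2}^2/\ell\le4\tau/\ell .
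$$

By (5), the indices $i\le k+1$ contribute $\lesssim1+\tau\omega/(S_k\ell)$ to (4). It remains to prove that

$$
q_i\gtrsim S_kS_{k+1}\ell\qquad\text{for }i\ge k+2.\tag{6}
$$

Increase $b_j$ by $1/(a_jS_{k+1})$ for each $j\le k+1$. This can only decrease $q_i$. Afterwards,

$$
\sum_{j\le k+1}a_j^2b_j\le2,\qquad\sum_{j\le k+1}b_j^{-1}\le S_{k+1}^2,\qquad\beta\triangleq\sum_{j\ge k+2}b_j\le\frac4{S_{k+2}^2}.\tag{7}
$$

Let $A_0=\sum_{j\le k+1}b_jz_jz_j^\top$ and $t=\operatorname{tr}A_0^{-1}$. We use the inequality $z_i^\top A^{-1}z_i\ge2z_i^\top u-u^\top Au$ with

$$
u=\alpha A_0^{-1}z_i,\qquad\alpha=(1+3\beta t)^{-1}.
$$

For every $j\ge k+2$, including $j=i$, we have $\mathbb E[(z_j^\top u)^2\mid A_0]\le3\alpha^2t^2$. Therefore

$$
\mathbb E[z_i^\top A^{-1}z_i\mid A_0]\ge2\alpha t-\alpha^2(t+3\beta t^2)=\frac t{1+3\beta t}.
$$

The last expression is concave in $t=\mathbb E[z^\top A_0^{-1}z\mid A_0]$. Jensen's inequality and Lemma 4 with $n=k+1$ give

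$$
q_i\ge\mathbb E\,(y^\top H^{-1}y+3\beta)^{-1},
$$

where $H$ is a $2\times2$ matrix.

By (7) and the Cauchy–Schwarz inequality, $\sum_{j\in I}b_j^{-1}\ge\frac12(\sum_{j\in I}a_j)^2$ for all $I\subseteq\{1,\dots,k+1\}$. Thus

$$
\mathbb E\det H=\sum_{j\le k+1}b_j^{-1}\sum_{l\le k+1,\ l\ne j}b_l^{-1}\ge\tfrac14S_{k+1}^2S_k^2,\qquad\mathbb E\operatorname{tr}H\le2S_{k+1}^2 .
$$

The determinant of $H$ is a positive combination of the variables $\det(y_j,y_l)^2$, each with mean $2$ and second moment $24$. Minkowski's inequality gives $\mathbb E(\det H)^2\le6(\mathbb E\det H)^2$. By the Paley–Zygmund and Markov inequalities, with probability at least $1/48$,

$$
\det H\ge\tfrac18S_k^2S_{k+1}^2\qquad\text{and}\qquad\operatorname{tr}H\le96S_{k+1}^2 .
$$

Fix such an $H$. The ellipse $\{y:y^\top H^{-1}y\le x\}$ has area $\pi x\sqrt{\det H}$. For $x\le\bar x\triangleq1/(96S_{k+1}^2)$, it lies in the unit disc, where the Gaussian density is bounded below. Consequently,

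$$
q_i\gtrsim S_kS_{k+1}\int_0^{\bar x}\frac{dx}{x+3\beta}\ge S_kS_{k+1}\log\Big(1+\frac{S_{k+2}^2}{1152\,S_{k+1}^2}\Big)\gtrsim S_kS_{k+1}\ell .
$$

This proves (6).

**Step 4: Lower bound.** We already know that $V_k\ge1$. If $r\ge k+2$, then (4) and Lemma 3(a) give

$$
V_k\ge\Gamma\tau/4\qquad\text{whenever }\sum_ia_i^2b_i\le4.\tag{8}
$$

Below, the weights that we do not specify are positive and small enough for this constraint to hold.

Let $m\le r$ be the largest index with $S_m\le2S_k$. The averages $(S_{m'}-S_k)/(m'-k)$ are nondecreasing in $m'$. So for $m<m'\le r$,

$$
\frac{m'-k}{S_{m'}}\le\frac{m+1-k}{S_{m+1}-S_k}\le\frac{2(m+1-k)}{S_{m+1}}.
$$

It follows that $\omega\le3(m-k-1)/S_k$ if $m\ge k+2$, and that $\omega\le4/S_{k+1}$ if $m\le k+1$.

*Case 1: $m\ge k+2$.* Take $b_j=1/(a_jS_m)$ for $j\le m$. By Lemma 3(a),

$$
m-k-1\le\sum_{j\le m}\frac\Gamma{b_j+\Gamma}\le\Gamma S_m^2\le4\Gamma S_k^2 .
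$$

Hence $\Gamma\ge\omega/(12S_k)$, and (8) gives the claim.

*Case 2: $m\le k+1$ and $r\ge k+2$.* Take

$$
b_j=\frac1{a_jS_k}\quad(j\le k),\qquad b_{k+1}=S_{k+1}^{-2},\qquad b_{k+2}=S_{k+2}^{-2}.
$$

Let $Q_n$ be the variable of Lemma 4 built from the first $n$ weights. It decreases with $n$, and $\mathbb EQ_r=1/\Gamma$.

Since $\sum_{j\le k}b_j^{-1}=S_k^2$, Lemma 4 gives $\mathbb E\det H\lesssim(S_k\cdots S_{k+j})^2$ for $n=k+j$ and $j=0,1,2$. The Gaussian measure of an ellipsoid is at most its volume. Therefore

$$
\Pr(Q_{k+j}>x)=\Pr(y^\top H^{-1}y<1/x)\lesssim S_k\cdots S_{k+j}\,x^{-(j+1)/2}.\tag{9}
$$

Integrate (9) with $j=0$ on $[0,S_{k+1}^2]$, with $j=1$ on $[S_{k+1}^2,S_{k+2}^2]$, and with $j=2$ beyond. This gives $1/\Gamma\lesssim S_kS_{k+1}\ell$. Hence $\Gamma\gtrsim\omega/(S_k\ell)$, and (8) gives the claim.

*Case 3: $r=k+1$.* Use the first $k+1$ weights of Case 2. The Sherman–Morrison formula and (9) with $j=0$ give

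$$
q_r=\mathbb E\frac{Q_k}{1+b_rQ_k}\le\mathbb E\min\{Q_k,S_r^2\}\lesssim S_kS_r .
$$

Thus $V_k\gtrsim a_r^2/(S_kS_r)$ by (4). This suffices, because $\ell=1$ and $\tau\omega/S_k\le1+a_r^2/(S_kS_r)$.

**Step 5: One direction.** For $k=1$ and $r\ge3$, we have $S_1=a_1$, $\omega\asymp1/a_2$ and $\ell\asymp\log(e\lambda_2/\lambda_3)$. The additive term $1$ is absorbed, since $\tau\ge a_3^2\gtrsim a_1a_2\ell$. $\square$

### B.3 Proof of Theorem 3

*Upper bound.* Let $x_*$ be a minimizer, and let $\bar g_j$ be the conditional mean of $\tilde g_j$ given the past. By [1, Lemma 4], $\bar g_j$ is the gradient at $x_j$ of a convex smoothing of $f$ that is uniformly within $L\mu_j$ of $f$. Hence

$$
f(x_j)-f(x_*)\le\langle\bar g_j,x_j-x_*\rangle+2L\mu_j .
$$

We use three pathwise bounds from [1, Lemmas 8, 10 and 11]. The first and third go back to [6]. For $1\le t\le T$,

$$
\sum_{j<t}\bar r_j\langle\tilde g_j,x_j-x_*\rangle\le3D\bar r_t\sqrt{G_{T-1}},\qquad\sum_{j<t}2L\bar r_j\mu_j\le4LD\bar r_t\sqrt{d^*T},
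$$

and

$$
\sum_{j<t_*}\frac{\bar r_j}{\bar r_{t_*}}\ge\frac T{2e\log(eD/r_\epsilon)}.
$$

Let $M_t=\sum_{j<t}\langle\bar g_j-\tilde g_j,x_j-x_*\rangle$, which is a martingale. Since $\bar r_j$ is nondecreasing, summation by parts bounds the $\bar r_j$-weighted version of this sum by $2\bar r_t\max_{j\le T}|M_j|$. By convexity,

$$
f(\hat x)-f(x_*)\lesssim\frac{\log(eD/r_\epsilon)}T\Big(D\sqrt{G_{T-1}}+\max_{j\le T}|M_j|+LD\sqrt{d^*T}\Big).
$$

Doob's inequality gives $\mathbb E\max_j|M_j|\le2D\sqrt{\mathbb EG_{T-1}}$, and Lemma 5 gives $\mathbb EG_{T-1}\lesssim TL^2\tau$. Since $d^*\le r\le\tau$, the upper bound follows.

*Lower bound.* Let $X$ be the segment $[-D/2,D/2]$ of the first coordinate axis, and let $x_0=0$. Let $F(x;\xi)$ be $L\xi$ times the first coordinate of $x$, where $\xi\in\{-1,1\}$ has mean $\beta$ or $-\beta$.

With $r_\epsilon=D$ we have $\bar r_t=D$ for all $t$, so the output is the plain average of the iterates. Moreover, $\tilde g_t=L\xi_tw_t$ with $w_t=rv_{t,1}\Sigma^{-1/2}v_t$. Viewed as a scalar recursion, the method is

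$$
x_{t+1}=\Pi_{[-D/2,D/2]}(x_t-D\xi_ts_t),\qquad s_t=\frac{rv_{t,1}^2}{\big(\sum_{j\le t}\|w_j\|^2\big)^{1/2}}\in[0,1].
$$

The moments of the uniform law on the sphere give $\mathbb E\|w_t\|^2\ge\tau/3$ and $\mathbb E\|w_t\|^4\le105\tau^2$. By the Paley–Zygmund inequality and a Chernoff bound, there is a universal $c>0$ such that $\sum_{j<t}\|w_j\|^2\ge ct\tau$ except with probability $e^{-ct}$. Since $\mathbb E\,rv_{t,1}^2=1$, we get $\mathbb Es_t\le(ct\tau)^{-1/2}+e^{-ct}$ for $t\ge1$. Hence

$$
\sum_{t<T}\mathbb Es_t\lesssim1+\sqrt{T/\tau}.
$$

Run the two instances with the same directions. Couple their signs, independently of the directions, so that they differ with probability $\beta$ in each round. The projection is nonexpansive, so the two outputs satisfy

$$
\mathbb E|\hat x^+-\hat x^-|\le2\beta D\sum_{t<T}\mathbb Es_t\le D/2
$$

when $\beta$ is a small universal multiple of $\min\{1,\sqrt{\tau/T}\}$. The two errors sum to $L\beta(D+\hat x^+-\hat x^-)$. So one of them has expectation at least $L\beta D/4$. $\square$
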